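\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\title{Dimension-Free Total Variation Embeddings via the Gaussian Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subspace embeddings for the Gaussian kernel are built to preserve a Hilbert norm. We prove that this norm also determines total variation distance, up to a factor polynomial in the number of components. If $f$ is a signed combination of $k$ Gaussian densities with identity covariance, centers $x_j$ and coefficient vector $v$, and $K_{ij}=e^{-\|x_i-x_j\|_2^2/4}$, then
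\[ k^{-9/2}\sqrt{v^\top Kv}\;\le\;\|f\|_1\;\le\;k^{1/2}\sqrt{v^\top Kv}. \]
There is no dependence on the dimension, the radius, the separation or the weights, and polynomial factors are necessary on both sides. As a result, the near input sparsity time embedding of Woodruff and Zandieh (2020) is also a total variation embedding, and ordinary $\ell_2$ leverage scores suffice to sample a $(1\pm\epsilon)$ embedding in $L_1$. More generally, we compare all $L_p$ norms of functions whose translates span a $k$-dimensional space. This yields a Cram\'er--Wold inequality for Gaussian mixtures, and a comparison between the Hilbert and supremum norms for the polynomial kernel, both with quasi-polynomial loss.
\end{abstract}

\section{Introduction}
Kernel methods work with huge feature spaces through inner products alone, and the algorithms that accelerate them inherit this Euclidean viewpoint. Nystr\"om sampling \citep{mm17}, oblivious sketching \citep{ahle20} and adaptive feature sampling \citep{wz20,wz22} all approximate the quadratic form $v^\top Kv$ of a kernel matrix $K$. For the Gaussian kernel, however, a coefficient vector $v$ also describes a combination of probability densities, and the natural measure of its size is then the $L_1$ norm. If $v$ is a difference of two probability vectors, this norm is twice the total variation distance between two Gaussian mixtures. It is a high-dimensional integral with no closed form, and cancellation can make it arbitrarily small compared with the coefficients. We ask how much the kernel matrix knows about it.

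\subsection{Problem Definition}
Let $x_1,\dots,x_n\in\RR^d$ be distinct points, stored as the columns of $X$, and let $g_x$ be the density of $\mathcal N(x,I)$. For $v\in\RR^n$ define
\begin{equation}\label{eq:def}
f_v=\sum_{j=1}^n v_j\,g_{x_j},\qquad K_{ij}=e^{-\|x_i-x_j\|_2^2/4},\qquad \|v\|_K=\sqrt{v^\top Kv}.
\end{equation}
Any other covariance shared by all components reduces to $I$ by a linear change of variables. The matrix $K$ is the Gaussian kernel matrix of \citet{wz20} for the dataset $X/\sqrt2$, and $\|v\|_K$ is the associated maximum mean discrepancy \citep{gretton12}. The statistical dimension of $K$ is $s_\lambda=\mathbf{tr}(K(K+\lambda I)^{-1})$. We call $Z^\top Z$ an \emph{$(\epsilon,\lambda)$-spectral approximation} to $K$ when
\begin{equation}\label{eq:spec}
\frac{K+\lambda I}{1+\epsilon}\preceq Z^\top Z+\lambda I\preceq\frac{K+\lambda I}{1-\epsilon}.
\end{equation}
This paper is about the following question.

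\medskip\noindent
{\bf P:} \emph{Are $\|f_v\|_1$ and $\|v\|_K$ within a factor $\mathrm{poly}(k)$ of each other whenever $v$ has $k$ nonzero entries, in every dimension and for every dataset? For general $v$, does \eqref{eq:spec} determine $\|f_v\|_1$ up to a factor $\mathrm{poly}(s_\lambda,\log\frac n\lambda)$ and a regularization term?}

\medskip
There is a reason to doubt it. We have $\|v\|_K=(4\pi)^{d/4}\|f_v\|_2$, so {\bf (P)} compares an $L_1$ norm with an $L_2$ norm. The mass of $g_x$ lies at distance about $\sqrt d$ from $x$, whereas the mass of $g_x^2$ lies at distance about $\sqrt{d/2}$. The two norms therefore look at almost disjoint parts of space. Arguments based on H\"older's inequality lose a factor $2^{\Theta(d)}$, and $k$ centers can span $k-1$ affine dimensions.

\subsection{Our Results}
Both parts of {\bf (P)} have a positive answer. The first part is our main theorem.

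\begin{theorem}\label{thm:tv}
For every dataset $x_1,\dots,x_n\in\RR^d$ and every $v\in\RR^n$ with at most $k$ nonzero entries,
\[ k^{-9/2}\,\|v\|_K\;\le\;\|f_v\|_1\;\le\;k^{1/2}\,\|v\|_K. \]
\end{theorem}

The upper bound is elementary, and the lower bound is the contribution. Together they give a formula, with $O(k^2d)$ operations, for the total variation distance between Gaussian mixtures of common covariance up to a polynomial factor. Equivalently, the Gaussian kernel mean embedding maps the set of \emph{all} such mixtures with at most $k$ components, under total variation, into Hilbert space with distortion at most $(2k)^5$.

The number of components can be replaced by the statistical dimension.

\begin{theorem}\label{thm:stat}
Let $\lambda>0$ and $m=1+\log_2\det(I+K/\lambda)$, which is $O(1+s_\lambda\log(2+n/\lambda))$. If $Z^\top Z$ is a $(\frac12,\lambda)$-spectral approximation to $K$, then for every $v\in\RR^n$, with $E=\sqrt\lambda\,\|v\|_1$,
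\[ \frac{\|Zv\|_2+E}{6m^5}\;\le\;\|f_v\|_1+E\;\le\;4\sqrt m\,\big(\|Zv\|_2+E\big). \]
\end{theorem}

Suppose that $\|x_j\|_2^2\le R$ for some $R\ge1$ and that $\lambda\ge1/\mathrm{poly}(n)$. Theorem 2 of \citet{wz20} then computes such a $Z$, with $O(s_\lambda\log n)$ rows and with high probability, in time $\widetilde O(\mathrm{poly}(R)\,s_\lambda^2n+R^{5/2}\,\mathrm{nnz}(X))$. By Theorem~\ref{thm:stat}, this one matrix approximates the total variation distance between every pair of mixtures centered on the dataset, for which $E\le2\sqrt\lambda$.

Theorem~\ref{thm:tv} also shows that Euclidean leverage scores are a valid sampling distribution for $L_1$, with arbitrarily small relative error.

\begin{theorem}\label{thm:sample}
For $\epsilon,\delta\in(0,\frac12)$ and a suitable $s=O\big(n^{11/2}\epsilon^{-2}(n\log\frac1\epsilon+\log\frac1\delta)\big)$, Algorithm~\ref{alg} returns $Z\in\RR^{s\times n}$ such that, with probability at least $1-\delta$, we have $\|Zv\|_1\in(1\pm\epsilon)\|f_v\|_1$ for all $v\in\RR^n$.
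\end{theorem}

Behind these results is a general comparison of norms.

\begin{definition}[Translation Rank]\label{def:rank}
An \emph{exponential polynomial} $F:\RR^d\to\CC$ is a finite sum of terms $Q(y)e^{\theta^\top y}$, where $Q$ is a polynomial and $\theta\in\CC^d$. Its \emph{rank} is the dimension of the span of its translates $F(\cdot+z)$, $z\in\RR^d$. For $1\le p\le\infty$ put
\[ N_p(F)=\frac{\big\|F(y)\,e^{-\|y\|_2^2/2}\big\|_{L_p(\RR^d)}}{\big\|e^{-\|y\|_2^2/2}\big\|_{L_p(\RR^d)}}. \]
\end{definition}

\begin{theorem}\label{thm:norms}
If $F$ has rank at most $k$, then for every $p\in[1,\infty]$,
\[ (2k)^{-c}N_2(F)\le N_p(F)\le(2k)^{c}N_2(F),\qquad c=12\log_2\big(2\min\{p,d\}\big). \]
\end{theorem}

The loss is polynomial in $k$ for each fixed $p$. At $p=\infty$ the logarithm in the exponent cannot be removed (Section~\ref{sec:tight}).

\medskip\noindent{\bf Further applications:}
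The case $p=\infty$ has two consequences. The first is that one direction always detects a quasi-polynomial fraction of the distance between two mixtures. For a distribution $P$ and a unit vector $u$, let $P_u$ be the law of $u^\top y$ for $y\sim P$.

\begin{corollary}\label{cor:cw}
Let $P,Q$ be mixtures of Gaussians on $\RR^d$ with a common covariance and at most $k$ distinct centers in total. Then
\[ \TV(P,Q)\le k^{3+\log_2\min\{d,k\}}\,\sup_{\|u\|_2=1}\TV(P_u,Q_u). \]
\end{corollary}

The second concerns the degree-$q$ polynomial kernel, whose feature matrix $X^{\otimes q}$ has columns $x_j^{\otimes q}$. It compares the Frobenius norm of a low-rank symmetric tensor with its complex spectral norm.

\begin{corollary}\label{cor:poly}
Let $v$ have at most $k$ nonzero entries, and let $\sigma$ be the maximum of $|\sum_jv_j(x_j^\top z)^q|$ over unit vectors $z\in\CC^d$. Then
\[ \sigma\le\|X^{\otimes q}v\|_2\le\sqrt2\,(kq+1)^{3+\log_2\min\{d,k\}}\,\sigma. \]
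\end{corollary}

\subsection{Prior Work}
\citet{wz20} sample the rows of an implicit feature matrix from their leverage scores, one tensor coordinate at a time, and \citet{wz22} speed this up. Their guarantees have the form \eqref{eq:spec}. Algorithm~\ref{alg} borrows their coordinate-wise scheme, and its analysis uses the standard sampling and net argument for $\ell_p$ subspace embeddings \citep{das09}.

Closed forms for total variation, up to constant factors, are known for two single Gaussians \citep{dmr18}. \citet{davies22} prove lower bounds for two-component mixtures with a shared covariance, using characteristic functions. For $k$ components, \citet{doss23} compare the Hellinger distance with differences of moment tensors, for bounded centers and with constants at least exponential in $k$. We know of no earlier closed form for total variation whose loss is subexponential in $k$ in all dimensions.

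A separate line of work designs relative-error algorithms. \citet{bfs25} treat two Gaussians. \citet{ffyz26} and \citet{fu26} treat mixtures of a fixed number of discrete product distributions, and the former raise Gaussian mixtures as a further problem. \citet{bcfm26} obtain time polynomial in the number of components by repeated Lewis weight sampling. Our components are product distributions, so their method should adapt, after discretization, to give another embedding like the one in Theorem~\ref{thm:sample}. That method builds a new random domain for each collection of components. It does not give a formula, a fixed Hilbert space embedding, or a relation to kernel matrices.

For sparse exponential sums in one variable, \citet{emm20} prove pointwise bounds under Gaussian weights. For tensors of rank two, \citet{eu23} bound the ratio of the Frobenius and spectral norms. In the setting of Corollary~\ref{cor:poly}, averaging over the sphere gives the ratio $\binom{q+k-1}{q}^{1/2}$, which is exponential when $q$ and $k$ are comparable.

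Two of our tools have clear ancestors. Lemma~\ref{lem:point} rests on the principle that a matrix close to the identity has large rank \citep{alon09}, and it is an $L_1$ relative of the Schur product inequality of \citet{vyb20}. Lemma~\ref{lem:center} uses the rotation trick familiar from \citet{carlen91}. It is in the spirit of results showing that weakly correlated measures, or near-extremizers of the logarithmic Sobolev inequality, are close to mixtures of simple measures \citep{eldan18,austin20,els20}. Those results give closeness in a transportation distance. We need polynomially large overlap with a single Gaussian, which we prove directly.

\subsection{Our Techniques}
Write $f_v=F\cdot g_0$, so that $F$ is a sum of $k$ exponentials, and let $G$ be a standard Gaussian vector. Then $\|f_v\|_1=\EE|F(G)|$ and $\|v\|_K^2=\EE|F(G/\sqrt2)|^2$. The two expressions differ in the variance and in the power, and we treat these differences separately.

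To change the variance, consider the matrix $F(Y_a-Y_b)$ on $2k$ independent Gaussian points. Its rank is at most $k$ and its diagonal is $F(0)$, so its off-diagonal entries cannot all be small. It follows that adding Gaussian noise to the argument decreases the average of $|F|$ by a factor of at most $k$.

To change the power, we show that the probability measure proportional to $f_v^2$ has overlap at least $k^{-7/2}$ with one Gaussian. Split a sample into three exchangeable pieces whose sum is the sample. Leverage scores show that one piece carries at most $\ln k$ information about the other two. The logarithmic Sobolev inequality then implies that, given one piece, the others are close to independent Gaussians with a common mean. To use this mean as a center for all three pieces, we compute it from a resampled copy of the first piece. Every step is an entropy identity or inequality in which the dimension does not appear.

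\section{Preliminaries}
We write $\gamma_z=\mathcal N(z,I)$ and $\gamma=\gamma_0$, and $G,G'$ denote independent samples from $\gamma$. For a random variable $\xi$, we write $\|\xi\|_p=(\EE|\xi|^p)^{1/p}$. Relative entropy $\KL$ and mutual information $\mathcal I$ use natural logarithms.

A sum of $k$ exponentials has rank at most $k$. Rank does not increase under translation, under dilation, or under multiplication by an exponential. The function $F(y)F'(y')$ has rank at most the product of the ranks of $F$ and $F'$. Every exponential polynomial satisfies $|F(y)|\le Ce^{C\|y\|_2}$ for some $C$, so all the norms $N_p(F)$ are finite.

For finite $p$, Definition~\ref{def:rank} says that $N_p(F)=\|F(G/\sqrt p)\|_p$. For $z\in\RR^d$ define the recentered function
\[ F_z(y)=F(y+z)\,e^{-z^\top y-\|z\|_2^2/2}. \]
Since $F_z(y)e^{-\|y\|_2^2/2}$ is a translate of $F(y)e^{-\|y\|_2^2/2}$, we have $N_p(F_z)=N_p(F)$. Finally, if $F(y)=\sum_jv_je^{x_j^\top y-\|x_j\|_2^2/2}$, then
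\begin{equation}\label{eq:dict}
N_1(F)=\|f_v\|_1,\qquad N_2(F)^2=\sum_{i,j}v_iv_j\,e^{\|x_i+x_j\|_2^2/4-\|x_i\|_2^2/2-\|x_j\|_2^2/2}=\|v\|_K^2 .
\end{equation}

We use the following standard bound on leverage scores and their $L_r$ analogues. It is proved in Appendix~\ref{app:lev}.

\begin{lemma}\label{lem:env}
Let $1\le r<\infty$, and let $V\subset L_r(\gamma)$ be a space of continuous functions of dimension at most $k$. Set $\kappa_2=\sqrt k$, and $\kappa_r=k$ for $r\ne2$. There is a continuous $a\ge0$ with $\|a(G)\|_r\le\kappa_r$ such that $|u(y)|\le a(y)\,\|u(G)\|_r$ for all $u\in V$ and $y\in\RR^d$.
\end{lemma}

\section{Algorithm and Analysis}
Let $\phi(y)=\big(\sqrt{g_{x_j}(y)}\big)_{j=1}^n$, the lifting of the Bhattacharyya kernel \citep{jkh04}. Completing the square gives
\begin{equation}\label{eq:mid}
\phi_a(y)\phi_b(y)=B_{ab}\;g_{(x_a+x_b)/2}(y),\qquad B_{ab}=e^{-\|x_a-x_b\|_2^2/8}.
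\end{equation}
Thus $B=\int\phi\phi^\top$ is positive definite and $K_{ab}=B_{ab}^2$. The leverage score of the point $y$ is $\tau(y)=\phi(y)^\top B^{-1}\phi(y)$, and $\int\tau=n$. Algorithm~\ref{alg} samples from $\tau/n$. In it, $\psi$ is the univariate standard normal density and $\mu^{ab}=(x_a+x_b)/2$.

\begin{algorithm}[h]
\caption{\textsc{Leverage Score Sampling for Total Variation}}\label{alg}
{\bf input}: $X\in\RR^{d\times n}$, $s\in\mathbb Z_+$\qquad{\bf output}: $Z\in\RR^{s\times n}$
\begin{algorithmic}[1]
\STATE Compute $B$ and $B^{-1}$
\FOR{$l=1$ to $s$}
\STATE $W_{ab}\gets(B^{-1})_{ab}B_{ab}$ for all $a,b\in[n]$
\FOR{$i=1$ to $d$}
\STATE Draw $y_i$ from the density proportional to $t\mapsto\sum_{a,b}W_{ab}\,\psi(t-\mu^{ab}_i)$
\STATE $W_{ab}\gets W_{ab}\,\psi(y_i-\mu^{ab}_i)$ for all $a,b\in[n]$
\ENDFOR
\STATE $Z_{l,j}\gets n\,g_{x_j}(y)/(s\,\tau(y))$ for all $j\in[n]$
\ENDFOR
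\STATE \textbf{return} $Z$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:alg}
The points $y$ drawn by Algorithm~\ref{alg} are independent with density $\tau/n$. The algorithm uses $O(n^3+sn^2d)$ real operations, including exponentials, and $sd$ draws from explicit univariate densities. Moreover, $|f_v(y)|\le\tau(y)\|v\|_K$ for all $v$ and $y$.
\end{lemma}
\begin{proof}
By \eqref{eq:mid}, $\tau(y)=\sum_{a,b}(B^{-1})_{ab}B_{ab}\prod_i\psi(y_i-\mu_i^{ab})$. Integrating out the coordinates after the $i$th shows that line 5 uses the conditional density of $y_i$ given $y_1,\dots,y_{i-1}$. The operation count is immediate. For the last claim put $u=B^{-1/2}\phi(y)$ and $M=B^{1/2}\mathrm{diag}(v)B^{1/2}$. Then $f_v(y)=u^\top Mu$, $\|u\|_2^2=\tau(y)$, and $\|M\|_F^2=\sum_{a,b}v_av_bB_{ab}^2=\|v\|_K^2$.
\end{proof}

So the algorithm succeeds as soon as $\|v\|_K$ is bounded in terms of $\|f_v\|_1$. The rest of this section proves such a bound.

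\subsection{Changing the Variance}

\begin{lemma}\label{lem:point}
Let $F$ have rank at most $k$. For $0\le\rho\le\sigma$ and $1\le p<\infty$,
\[ \|F(\rho G)\|_p\le k\,\|F(\sigma G)\|_p. \]
\end{lemma}
\begin{proof}
We first show that, for every $t\ge0$,
\begin{equation}\label{eq:point}
|F(0)|\le k\,\EE|F(tG)|.
\end{equation}
Let $Y_1,\dots,Y_{2k}$ be independent with law $\mathcal N(0,\frac{t^2}2I)$, and let $M_{ab}=F(Y_a-Y_b)$. Each column of $M$ lists the values of a translate of $F$ at the same $2k$ points, so $M$ has rank at most $k$. Put $R_a=\sum_{b\ne a}|M_{ab}|$. The indices with $R_a<|F(0)|$ select a strictly diagonally dominant principal submatrix. Such a matrix is invertible, so there are at most $k$ of these indices. Hence $\sum_aR_a\ge k|F(0)|$. Each off-diagonal entry is distributed as $F(tG)$, and taking expectations gives $|F(0)|\le4k\,\EE|F(tG)|$.

Apply this bound to the function $F(y_1)\cdots F(y_m)$ on $\RR^{dm}$, whose rank is at most $k^m$. We obtain $|F(0)|^m\le4k^m(\EE|F(tG)|)^m$. Taking $m$th roots and letting $m\to\infty$ proves \eqref{eq:point}.

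Now take $t^2=\sigma^2-\rho^2$ and apply \eqref{eq:point} to $F(\cdot+y)$. Jensen's inequality gives $|F(y)|^p\le k^p\,\EE|F(y+tG')|^p$. Averaging over $y=\rho G$ finishes the proof.
\end{proof}

\subsection{Finding a Gaussian Center}
The next lemma is the main step. It makes no assumption on rank.

\begin{lemma}\label{lem:center}
Let $U:\RR^d\to[0,\infty)$ be continuous, with $U(y)\le Ce^{C\|y\|_2}$ for some $C$. Suppose that $(Y_1,Y_2,Y_3)$ has law $P$, with density $U(y_1+y_2+y_3)$ relative to $\gamma^{\otimes3}$. Let $J=\mathcal I(Y_1;Y_2,Y_3)$. Then there is $w\in\RR^d$ such that
\[ \int\sqrt{dP\;d\gamma_w^{\otimes3}}\;\ge\;e^{-7J/2}. \]
\end{lemma}
\begin{proof}
The three vectors are exchangeable. Define
\[ e_1=\KL(P_{Y_1}\|\gamma),\qquad e_2=\EE\,\KL(P_{Y_2|Y_1}\|\gamma),\qquad e_3=\EE\,\KL(P_{Y_3|Y_1,Y_2}\|\gamma), \]
\[ m_1(Y_1)=\EE[Y_2|Y_1],\qquad m_2(Y_1,Y_2)=\EE[Y_3|Y_1,Y_2],\qquad u_i=\tfrac12\,\EE\|m_i\|_2^2 . \]
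All these quantities are finite by the growth assumption. Since $Y_3$ and $Y_1$ have the same law, $J=\mathcal I(Y_3;Y_1,Y_2)=e_3-e_1$.

\paragraph{Two small deficits.}
Relative to $\gamma$, the density of $Y_1$ is $h_1(y_1)=\EE\,U(y_1+G+G')$. The density of $Y_2$ given $Y_1=y_1$ is $h_2(y_1,y_2)/h_1(y_1)$, where $h_2(y_1,y_2)=\EE\,U(y_1+y_2+G)$. Both $h_1$ and $h_2$ are smooth and positive. Differentiating the Gaussian density under the integral gives
\[ \nabla h_1=\EE[G\,U(y_1+G+G')],\qquad\nabla_{y_2}h_2=\EE[G\,U(y_1+y_2+G)]. \]
In other words, $\nabla\ln h_1=m_1$ and $\nabla_{y_2}\ln h_2=m_2$. The logarithmic Sobolev inequality \eqref{eq:lsi} therefore gives
\begin{equation}\label{eq:eu}
e_1\le u_1,\qquad e_2\le u_2 .
\end{equation}
Set $\delta=u_2-u_1$ and $\eta=e_3-u_2$. By exchangeability $m_1(Y_1)=\EE[m_2(Y_1,Y_2)|Y_1]$, so
\begin{equation}\label{eq:delta}
\EE\|m_2(Y_1,Y_2)-m_1(Y_1)\|_2^2=2\delta .
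\end{equation}
For any law $\nu$ with mean $\bar\nu$ and any $w\in\RR^d$, expanding the Gaussian density gives
\begin{equation}\label{eq:shift}
\KL(\nu\|\gamma_w)=\KL(\nu\|\gamma)-\tfrac12\|\bar\nu\|_2^2+\tfrac12\|\bar\nu-w\|_2^2 .
\end{equation}
Taking $\nu=P_{Y_3|Y_1,Y_2}$ and $w=\bar\nu$ shows that $\eta\ge0$. Together with \eqref{eq:eu} and \eqref{eq:delta}, this gives
\begin{equation}\label{eq:budget}
\delta\ge0,\qquad\eta\ge0,\qquad\delta+\eta=e_3-u_1\le e_3-e_1=J .
\end{equation}

\paragraph{Disjoint pieces predict similar means.}
Work in the Hilbert space $L_2(P;\RR^d)$. Let $\alpha_i=m_1(Y_i)$, $\xi=m_2(Y_2,Y_3)$ and $o=(\alpha_2+\alpha_3)/2$. The three points $\alpha_i$ have a common pairwise squared distance $t$. By \eqref{eq:delta} and symmetry, $\xi$ has squared distance $2\delta$ from both $\alpha_2$ and $\alpha_3$. The parallelogram law gives $\|\xi-o\|^2=2\delta-t/4$ and $\|\alpha_1-o\|^2=3t/4$. By the triangle and Cauchy--Schwarz inequalities,
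\begin{equation}\label{eq:far}
\EE\|m_2(Y_2,Y_3)-m_1(Y_1)\|_2^2\le\Big(\sqrt{2\delta-t/4}+\sqrt3\,\sqrt{t/4}\Big)^2\le8\delta .
\end{equation}

\paragraph{Resampling.}
Given $(Y_2,Y_3)$, let $Y_1'$ be a conditionally independent copy of $Y_1$. Then $(Y_1',Y_2,Y_3)$ also has law $P$. Let $\nu$ be the conditional law of $(Y_1,Y_2,Y_3)$ given $Y_1'$, and let $w=m_1(Y_1')$. Both $\nu$ and $w$ are functions of $Y_1'$. By conditional independence,
\begin{equation}\label{eq:nuP}
\EE\,\KL(\nu\|P)=\mathcal I(Y_1';Y_1,Y_2,Y_3)=\mathcal I(Y_1';Y_2,Y_3)=J .
\end{equation}
Next we expand $\EE\,\KL(\nu\|\gamma_w^{\otimes3})$ by the chain rule, in the order $Y_2,Y_3,Y_1$, and apply \eqref{eq:shift} to each term.
\begin{itemize}
\item Given $Y_1'$, the vector $Y_2$ has mean $w$. Its term is $e_2-u_1$, which is at most $\delta$ by \eqref{eq:eu}.
\item Given $(Y_1',Y_2)$, the vector $Y_3$ has mean $m_2(Y_1',Y_2)$. Its term is $e_3-u_2+\delta=\eta+\delta$ by \eqref{eq:delta}.
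\item Given $(Y_1',Y_2,Y_3)$, the vector $Y_1$ has law $P_{Y_1|Y_2,Y_3}$ and mean $m_2(Y_2,Y_3)$. Its term is at most $\eta+4\delta$, by \eqref{eq:far} applied to $(Y_1',Y_2,Y_3)$.
\end{itemize}
The sum is at most $2\eta+6\delta$, which is at most $6J$ by \eqref{eq:budget}. Adding \eqref{eq:nuP}, we find a value of $Y_1'$ for which
\[ \KL(\nu\|P)+\KL(\nu\|\gamma_w^{\otimes3})\le7J. \]
Fix this value. Identifying each law with its Lebesgue density, Jensen's inequality gives
\[ \int\sqrt{P\,\gamma_w^{\otimes3}}\;\ge\;\EE_\nu\frac{\sqrt{P\,\gamma_w^{\otimes3}}}{\nu}\;\ge\;\exp\Big(-\tfrac12\KL(\nu\|P)-\tfrac12\KL(\nu\|\gamma_w^{\otimes3})\Big)\;\ge\;e^{-7J/2}.\qedhere \]
\end{proof}

Low rank supplies the bound on mutual information that Lemma~\ref{lem:center} needs.

\begin{lemma}\label{lem:power}
Let $F$ have rank at most $k$ and let $1\le r<\infty$. There is $z\in\RR^d$ such that
\[ \|F_z(G/\sqrt r)\|_{r/2}\ge\kappa_r^{-7}N_r(F). \]
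\end{lemma}
\begin{proof}
We may assume that $N_r(F)=1$. Put $U(y)=|F(y/\sqrt{3r})|^r$. Under $\gamma^{\otimes3}$, the vector $S=(y_1+y_2+y_3)/\sqrt{3r}$ has law $\mathcal N(0,I/r)$. Hence $U$ defines a probability law $P$ as in Lemma~\ref{lem:center}.

As $(y_2,y_3)$ varies, the functions $y_1\mapsto F((y_1+y_2+y_3)/\sqrt{3r})$ span a space of dimension at most $k$. Let $a$ be the function that Lemma~\ref{lem:env} gives for this space. Then the conditional density of $Y_1$ given $(Y_2,Y_3)$, relative to $\gamma$, is at most $a^r$. If $\pi$ is the probability measure proportional to $a^r\,d\gamma$, it follows that
\[ J=\EE\,\KL(P_{Y_1|Y_2,Y_3}\|\pi)-\KL(P_{Y_1}\|\pi)\le\ln\EE\,a(G)^r\le r\ln\kappa_r . \]
Take $w$ from Lemma~\ref{lem:center} and set $z=w\sqrt{3/r}$. The density of $\gamma_w^{\otimes3}$ relative to $\gamma^{\otimes3}$ is $\exp(r z^\top S-r\|z\|_2^2/2)$. Therefore
\[ \kappa_r^{-7r/2}\le\int\sqrt{dP\,d\gamma_w^{\otimes3}}=\EE\Big[|F(S)|^{r/2}\,e^{rz^\top S/2-r\|z\|_2^2/4}\Big]=\EE\,|F_z(S)|^{r/2}, \]
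where $S\sim\mathcal N(0,I/r)$. The last equality is the substitution $S\mapsto S+z$ in the Gaussian integral. Raising both sides to the power $2/r$ proves the lemma.
\end{proof}

\subsection{Generalization to All $L_p$ Norms}
We can now compare $N_p$ with $N_{2p}$ in both directions. The case $p=1$ gives Theorem~\ref{thm:tv}, and iteration gives Theorem~\ref{thm:norms}.

\begin{lemma}\label{lem:double}
Let $F$ have rank at most $k$, let $1\le p<\infty$, and write $N_p=N_p(F)$. Then:
\begin{enumerate}
\item[(a)] $N_r\le k\,\kappa_r^7\,N_p$ whenever $p\le r\le2p$;
\item[(b)] $N_p\le\kappa_{2p}\,N_{2p}$;
\item[(c)] $N_\infty\le k\,N_p$;
\item[(d)] $N_p\le\sqrt2\,k^2N_\infty$ whenever $p\ge d$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take $z$ from Lemma~\ref{lem:power}. Using $r/2\le p$ and then Lemma~\ref{lem:point},
\[ \kappa_r^{-7}N_r\le\|F_z(G/\sqrt r)\|_{p}\le k\,\|F_z(G/\sqrt p)\|_p=k\,N_p . \]

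(b) Let $H(y,y')=F\big((y+y')/(2\sqrt p)\big)$ and $b(y')=\|H(G,y')\|_{2p}$. Then $\|H(G,G)\|_p=N_p$ and $\|b(G)\|_{2p}=\|H(G,G')\|_{2p}=N_{2p}$. Apply Lemma~\ref{lem:env} with $r=2p$ to the span of the functions $H(\cdot,y')$. It gives $|H(y,y)|\le a(y)b(y)$, and H\"older's inequality gives $N_p\le\|a(G)\|_{2p}\|b(G)\|_{2p}\le\kappa_{2p}N_{2p}$.

(c) For every $z$, Lemma~\ref{lem:point} with $\rho=0$ gives $|F(z)|e^{-\|z\|_2^2/2}=|F_z(0)|\le kN_p$.

(d) Let $h(y)=|F(y)|e^{-\|y\|_2^2/2}$, so that $\int h^p=(2\pi/p)^{d/2}N_p^p$. The bound $\int h^{2p}\le N_\infty^p\int h^p$ becomes $N_{2p}^2\le2^{d/(2p)}N_\infty N_p$. By (b), $N_p^2\le k^2N_{2p}^2\le\sqrt2\,k^2N_\infty N_p$.
\end{proof}

The theorems and corollaries of the introduction are deduced in Appendices~\ref{app:tv} to~\ref{app:cor}.

\section{Tightness and Limitations}\label{sec:tight}

\paragraph{Polynomial loss is necessary.}
As $k$ centers move far apart, $\|f_v\|_1\to\|v\|_1$ and $\|v\|_K\to\|v\|_2$. So the factor $k^{1/2}$ in Theorem~\ref{thm:tv} is optimal. For the other side, take $k=2d+1$ and
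\[ f_v=t^{-2}\sum_{i=1}^d\big(g_{t\mathbf e_i}+g_{-t\mathbf e_i}-2g_0\big). \]
As $t\to0$, the function $F$ in \eqref{eq:dict} tends to $\|y\|_2^2-d$, in both $N_1$ and $N_2$. The limit has $N_1\le\sqrt{2d}$ and $N_2\ge|\EE F(G/\sqrt2)|=d/2$, so $N_2/N_1\ge\sqrt{k-1}/4$. The optimal exponent in our lower bound thus lies between $1/2$ and $9/2$. We have not determined it.

\paragraph{The bandwidth is forced.}
Let $K^{(c)}_{ij}=e^{-c(x_i-x_j)^2}$ on the line. Then $v^\top K^{(c)}v=\EE|\sum_jv_je^{\mathrm i\omega x_j}|^2$ for $\omega\sim\mathcal N(0,2c)$. Let $v$ be a normalized finite difference of order $k-1$ whose step tends to $0$. The quadratic form tends to $\EE\,\omega^{2k-2}$, and its ratio to $v^\top Kv$ tends to $(4c)^{k-1}$. By Theorem~\ref{thm:tv}, every fixed $c\ne1/4$ loses a factor exponential in $k$.

\paragraph{The logarithm in Theorem~\ref{thm:norms}.}
Let $F$ be the determinant of a real $t\times t$ matrix, so that $d=t^2$. Its translates are combinations of minors, so its rank is at most $k=4^t$. We have $N_2(F)^2=2^{-t}t!$, and maximizing over singular values gives $N_\infty(F)=e^{-t/2}$. Hence $N_2/N_\infty\ge(t/2)^{t/2}=k^{\Omega(\log d)}$. This example concerns translation rank only. We do not know whether Corollaries~\ref{cor:cw} and~\ref{cor:poly} hold with polynomial loss.

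\paragraph{Unequal covariances.}
Our results on mixtures require a common covariance. For general densities $p_j$, the natural analogue of \eqref{eq:def} is $K_{ij}=(\int\sqrt{p_ip_j})^2$, and the lower bound already fails for three Gaussians. Take $P=\mathcal N(0,1+t^2)$ and $Q=\frac12\mathcal N(t,1)+\frac12\mathcal N(-t,1)$. Both have the form $\EE\,g_{t\zeta}$, with $\zeta$ Gaussian or a random sign. These choices of $\zeta$ share three moments, so Taylor's theorem gives $\TV(P,Q)=O(t^4)$. On the other hand, $\|v\|_K$ is the Hilbert--Schmidt distance between an operator of rank one and an operator with second eigenvalue $(1-e^{-t^2/2})/2$. It is therefore $\Omega(t^2)$.

\begin{thebibliography}{99}

\bibitem[Ahle et~al.(2020)]{ahle20}
Ahle, T.~D., Kapralov, M., Knudsen, J.~B.~T., Pagh, R., Velingker, A., Woodruff, D.~P., and Zandieh, A. Oblivious sketching of high-degree polynomial kernels. In \emph{SODA}, 2020.

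\bibitem[Alon(2009)]{alon09}
Alon, N. Perturbed identity matrices have high rank: proof and applications. \emph{Combinatorics, Probability and Computing}, 18, 2009.

\bibitem[Austin(2020)]{austin20}
Austin, T. Multi-variate correlation and mixtures of product measures. \emph{Kybernetika}, 56, 2020.

\bibitem[Bhattacharyya et~al.(2025)]{bfs25}
Bhattacharyya, A., Feng, W., and Srivastava, P. Approximating the total variation distance between Gaussians. arXiv:2503.11099, 2025.

\bibitem[Bhattacharyya et~al.(2026)]{bcfm26}
Bhattacharyya, A., Cormode, G., Fu, Y., and Meel, K.~S. Total variation distance estimation through domain reduction. arXiv:2609.18707, 2026.

\bibitem[Carlen(1991)]{carlen91}
Carlen, E.~A. Superadditivity of Fisher's information and logarithmic Sobolev inequalities. \emph{Journal of Functional Analysis}, 101, 1991.

\bibitem[Dasgupta et~al.(2009)]{das09}
Dasgupta, A., Drineas, P., Harb, B., Kumar, R., and Mahoney, M.~W. Sampling algorithms and coresets for $\ell_p$ regression. \emph{SIAM Journal on Computing}, 38, 2009.

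\bibitem[Davies et~al.(2022)]{davies22}
Davies, S., Mazumdar, A., Pal, S., and Rashtchian, C. Lower bounds on the total variation distance between mixtures of two Gaussians. In \emph{ALT}, 2022.

\bibitem[Devroye et~al.(2018)]{dmr18}
Devroye, L., Mehrabian, A., and Reddad, T. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693, 2018.

\bibitem[Doss et~al.(2023)]{doss23}
Doss, N., Wu, Y., Yang, P., and Zhou, H.~H. Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Annals of Statistics}, 51, 2023.

\bibitem[Eisenmann and Uschmajew(2023)]{eu23}
Eisenmann, H. and Uschmajew, A. Maximum relative distance between real rank-two and rank-one tensors. \emph{Annali di Matematica Pura ed Applicata}, 202, 2023.

\bibitem[Eldan(2018)]{eldan18}
Eldan, R. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geometric and Functional Analysis}, 28, 2018.

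\bibitem[Eldan et~al.(2020)]{els20}
Eldan, R., Lehec, J., and Shenfeld, Y. Stability of the logarithmic Sobolev inequality via the F\"ollmer process. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 56, 2020.

\bibitem[Erd\'elyi et~al.(2020)]{emm20}
Erd\'elyi, T., Musco, C., and Musco, C. Fourier sparse leverage scores and approximate kernel learning. In \emph{NeurIPS}, 2020.

\bibitem[Feng et~al.(2026)]{ffyz26}
Feng, W., Fu, Y., Yang, M., and Zhang, A. On computing total variation distance between mixtures of product distributions. arXiv:2605.03839, 2026.

\bibitem[Fu(2026)]{fu26}
Fu, Y. On deterministically computing total variation distance via zonotope compression. arXiv:2609.24235, 2026.

\bibitem[Gretton et~al.(2012)]{gretton12}
Gretton, A., Borgwardt, K.~M., Rasch, M.~J., Sch\"olkopf, B., and Smola, A. A kernel two-sample test. \emph{Journal of Machine Learning Research}, 13, 2012.

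\bibitem[Gross(1975)]{gross75}
Gross, L. Logarithmic Sobolev inequalities. \emph{American Journal of Mathematics}, 97, 1975.

\bibitem[Jebara et~al.(2004)]{jkh04}
Jebara, T., Kondor, R., and Howard, A. Probability product kernels. \emph{Journal of Machine Learning Research}, 5, 2004.

\bibitem[Musco and Musco(2017)]{mm17}
Musco, C. and Musco, C. Recursive sampling for the Nystr\"om method. In \emph{NeurIPS}, 2017.

\bibitem[Vyb\'iral(2020)]{vyb20}
Vyb\'iral, J. A variant of Schur's product theorem and its applications. \emph{Advances in Mathematics}, 368, 2020.

\bibitem[Woodruff and Zandieh(2020)]{wz20}
Woodruff, D.~P. and Zandieh, A. Near input sparsity time kernel embeddings via adaptive sampling. In \emph{ICML}, 2020.

\bibitem[Woodruff and Zandieh(2022)]{wz22}
Woodruff, D.~P. and Zandieh, A. Leverage score sampling for tensor product matrices in input sparsity time. In \emph{ICML}, 2022.

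\end{thebibliography}

\appendix

\section{Standard Inequalities}
We use three classical facts.

The \emph{Gaussian logarithmic Sobolev inequality} \citep{gross75} states that a probability measure $\nu$ with a smooth positive density $h$ relative to $\gamma$ satisfies
\begin{equation}\label{eq:lsi}
\KL(\nu\|\gamma)\le\tfrac12\,\EE_\nu\|\nabla\ln h\|_2^2 .
\end{equation}

\emph{Auerbach's lemma} states that every finite-dimensional real or complex normed space has a basis of unit vectors whose coordinate functionals have norm one.

The \emph{Chernoff bound} states that, for $0<\epsilon<1$, the average of $s$ independent variables in $[0,L]$ with mean $1$ lies in $1\pm\epsilon$ with probability at least $1-2e^{-\epsilon^2s/(3L)}$.

\section{Proof of Lemma~\ref{lem:env}}\label{app:lev}
Since the functions in $V$ are continuous, $u\mapsto\|u(G)\|_r$ is a norm on $V$. For $r=2$, take an orthonormal basis $(a_i)$ and set $a=(\sum_i|a_i|^2)^{1/2}$. Then $\|a(G)\|_2^2=\dim V\le k$, and the pointwise bound is the Cauchy--Schwarz inequality. For other $r$, take an Auerbach basis $(a_i)$ and set $a=\sum_i|a_i|$. Then $\|a(G)\|_r\le k$. Every $u=\sum_ic_ia_i$ has $|c_i|\le\|u(G)\|_r$, which gives the pointwise bound.

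\section{Proof of Theorem~\ref{thm:tv}}\label{app:tv}
The function $F$ in \eqref{eq:dict} has rank at most $k$. Lemma~\ref{lem:double}(a) with $p=1$ and $r=2$ gives $N_2\le k\cdot k^{7/2}N_1$. Lemma~\ref{lem:double}(b) with $p=1$ gives $N_1\le k^{1/2}N_2$. By \eqref{eq:dict}, these are the two claimed inequalities.

\section{Proof of Theorem~\ref{thm:stat}}
Equip $\RR^n$ with the inner product given by $K$. Start with $S=\emptyset$. While some standard basis vector $\mathbf e_j$ has squared distance more than $\lambda$ from $\mathrm{span}\{\mathbf e_i:i\in S\}$, add $j$ to $S$.

Consider the principal minor of $I+K/\lambda$ indexed by $S$. Adding $j$ multiplies it by the Schur complement
\[ \min_{c\in\RR^S}\Big(1+\|c\|_2^2+\lambda^{-1}\big\|\mathbf e_j-\textstyle\sum_{i\in S}c_i\mathbf e_i\big\|_K^2\Big). \]
This factor is at least $2$ for each selected index and at least $1$ for any other index. Hence $2^{|S|}\le\det(I+K/\lambda)$, that is, $|S|+1\le m$. The eigenvalues of $K$ are at most $n$, and $\ln(1+t)\le\frac t{1+t}(1+\ln(1+t))$ for $t\ge0$. So $\ln\det(I+K/\lambda)\le s_\lambda(1+\ln(1+n/\lambda))$, which is the stated bound on $m$.

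Let $\Pi$ be the $K$-orthogonal projection onto the final span. Each residual $\mathbf e_j-\Pi\mathbf e_j$ has $K$-norm at most $\sqrt\lambda$ and at most $m$ nonzero entries. Applying Theorem~\ref{thm:tv} to each residual and summing gives
\[ \|v-\Pi v\|_K\le E,\qquad\|f_v-f_{\Pi v}\|_1\le\sqrt m\,E. \]
The vector $\Pi v$ has at most $m$ nonzero entries, and $\|\Pi v\|_K\le\|v\|_K$. A second use of Theorem~\ref{thm:tv} gives
\[ \|f_v\|_1\le\sqrt m\,(\|v\|_K+E),\qquad\|v\|_K\le m^{9/2}\big(\|f_v\|_1+\sqrt m\,E\big)+E. \]
Thus $\|f_v\|_1+E\le2\sqrt m(\|v\|_K+E)$ and $\|v\|_K+E\le3m^5(\|f_v\|_1+E)$.

Finally, \eqref{eq:spec} with $\epsilon=\frac12$ and the bound $\lambda\|v\|_2^2\le E^2$ give $\|Zv\|_2^2\le2\|v\|_K^2+E^2$ and $\|v\|_K^2\le\frac32\|Zv\|_2^2+\frac12E^2$. So $\|Zv\|_2+E$ and $\|v\|_K+E$ are within a factor $2$ of each other, and the theorem follows.

\section{Proof of Theorem~\ref{thm:sample}}
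Since $K$ is positive definite, $v\mapsto\|f_v\|_1$ is a norm on $\RR^n$. Fix a vector $v$ of norm one. By Lemma~\ref{lem:alg}, $\|Zv\|_1$ is the average of $s$ independent copies of $n|f_v(y)|/\tau(y)$, where $y\sim\tau/n$. This variable has mean $1$. By Lemma~\ref{lem:alg} and Theorem~\ref{thm:tv}, it is at most $n\|v\|_K\le n^{11/2}$.

The unit sphere of this norm has an $(\epsilon/4)$-net of size at most $(12/\epsilon)^n$. For the stated $s$, the Chernoff bound and a union bound show that, with probability at least $1-\delta$, we have $\|Zv\|_1\in1\pm\epsilon/4$ at every point of the net. On this event, the maximum $L$ of $\|Zv\|_1$ over the sphere satisfies $L\le1+\epsilon/4+L\epsilon/4$, so $L\le1+\epsilon$. The minimum is at least $1-\epsilon/4-L\epsilon/4\ge1-\epsilon$.

\section{Proof of Theorem~\ref{thm:norms}}
Let $1\le p\le r\le2p<\infty$. Lemma~\ref{lem:double}(a) gives $N_r\le k^8N_p$. Parts (b) and (a) give $N_p\le kN_{2p}\le k^9N_r$. So two finite exponents within a factor $2$ of each other give norms within a factor $k^9$. Any finite $p\ge1$ is reached from $2$ in at most $\log_2(2p)$ such steps. This proves the theorem for $p\le d$.

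Now let $d<p\le\infty$. By parts (c) and (d), both $N_p$ and $N_d$ lie between $N_\infty/k$ and $\sqrt2k^2N_\infty$. Hence $N_p$ and $N_2$ are within a factor $\sqrt2\,k^{3+9\log_2(2d)}\le(2k)^{12\log_2(2d)}$.

\section{Proofs of Corollaries~\ref{cor:cw} and~\ref{cor:poly}}\label{app:cor}
We first record a sharper form of one side of Theorem~\ref{thm:norms}. Let $F$ have rank at most $k$ on $\RR^d$. Let $2^j$ be the smallest power of two that is at least $\max\{2,d\}$, so that $j\le1+\log_2d$. Using Lemma~\ref{lem:double}(b) $j-1$ times and then part (d),
\begin{equation}\label{eq:sup}
N_2(F)\le k^{j-1}N_{2^j}(F)\le\sqrt2\,k^{2+\log_2d}\,N_\infty(F).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:cw}]
The case $k=1$ is trivial, so let $k\ge2$. An invertible linear map changes neither side, so we may take the covariance to be $I$. On the orthogonal complement of the span of the centers, $P$ and $Q$ have the same independent Gaussian factor. We may therefore assume that $d\le k$.

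Write the density of $P-Q$ as $f_v$, and let $F(\omega)=\sum_jv_je^{\mathrm i\,x_j^\top\omega}$. This function has rank at most $k$, and $N_2(F)^2=\EE|F(G/\sqrt2)|^2=\|v\|_K^2$. The product $F(\omega)e^{-\|\omega\|_2^2/2}$ is the difference of the characteristic functions of $P$ and $Q$. At $\omega=tu$ its modulus is at most $2\,\TV(P_u,Q_u)$. By Theorem~\ref{thm:tv} and \eqref{eq:sup},
\[ 2\,\TV(P,Q)\le\sqrt k\,\|v\|_K\le\sqrt2\,k^{5/2+\log_2d}\cdot2\sup_u\TV(P_u,Q_u). \]
Since $\sqrt2\le\sqrt k$, the corollary follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
The bound $\sigma\le\|X^{\otimes q}v\|_2$ is the Cauchy--Schwarz inequality. For the other bound, restrict to the span of the points with $v_j\ne0$, so that $d\le k$. View $F(z)=\sum_jv_j(x_j^\top z)^q$ as a polynomial on $\CC^d=\RR^{2d}$. Its translates lie in the span of the constant function and the powers $(x_j^\top z)^l$ with $v_j\ne0$ and $1\le l\le q$. So its rank is at most $kq+1$.

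Here $z=G/\sqrt2$ is a standard complex Gaussian vector, for which $\EE\big[(x^\top z)^q\,\overline{(y^\top z)^q}\big]=q!\,(x^\top y)^q$ when $x,y$ are real. Hence $N_2(F)=\sqrt{q!}\,\|X^{\otimes q}v\|_2$. By homogeneity,
\[ N_\infty(F)=\sigma\max_{t\ge0}t^qe^{-t^2/2}=(q/e)^{q/2}\sigma\le\sqrt{q!}\,\sigma. \]
Now apply \eqref{eq:sup} with rank $kq+1$ and dimension $2d$.
\end{proof}

\end{document}
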